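# On the self-nesting of copulas: a quantitative characterization of frailty copulas and their ordinal sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-nested diagonals of a $d$-dimensional copula are the diagonals of the functions obtained by substituting the copula into itself. We ask when these functions are again copulas. Without any symmetry, smoothness or Archimedean assumption, we show that this happens at every depth if and only if the copula is an ordinal sum of frailty copulas, that is, of Archimedean copulas with completely monotone generators. If the nesting of depth $k$, which has $N=d^k$ arguments, is a copula, then the uniform distance to this class is $O(1/N)$ for fixed $d$, and this order is optimal. For $d=2$ the bound $112/N$ holds for every bracketing of $N$ arguments. The largest possible defect of associativity, however, depends on the bracketing. It is of order $1/N$ for serial nesting, and lies between the orders $N^{-2}$ and $N^{-3/2}$ for complete binary nesting.

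**Keywords:** Nested copulas, self-nested diagonal, frailty, associativity, finite de Finetti theorem.

## 1 Introduction

### 1.1 Basic notions and preliminaries

Let $C$ be a copula of dimension $d\ge2$, that is, a distribution function on $[0,1]^d$ with uniform margins. It is nondecreasing and 1-Lipschitz in each argument. We write
$$\delta(u)=C(u,\dots,u),\qquad \Delta(u)=u-\delta(u)\ge 0 .$$

Di Bernardino and Rullière (2013) estimate Archimedean generators from the *self-nested diagonals* $\delta_k=\delta\circ\dots\circ\delta$. The name comes from the functions
$$C^{[1]}=C,\qquad C^{[k+1]}(\mathbf u_1,\dots,\mathbf u_d)=C\big(C^{[k]}(\mathbf u_1),\dots,C^{[k]}(\mathbf u_d)\big).$$
The function $C^{[k]}$ has $d^k$ arguments and its diagonal is $\delta_k$. It satisfies the boundary conditions of a copula, but it may give negative mass to some boxes. This already happens for $k=2$ and $W(u,v)=(u+v-1)_+$.

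A *frailty copula* is a copula of the form
$$C_\phi(\mathbf u)=\phi\big(\phi^{-1}(u_1)+\dots+\phi^{-1}(u_d)\big),\qquad \phi(t)=\mathbb E\,e^{-tV},$$
where $0<V<\infty$ almost surely. This formula gives a copula in every dimension (Kimberling (1974)).

Given disjoint open intervals $(a_j,b_j)\subset(0,1)$ and copulas $C_j$, their *ordinal sum* is
$$C(\mathbf u)=\begin{cases}a_j+(b_j-a_j)\,C_j\Big(\big(\tfrac{u_i\wedge b_j-a_j}{b_j-a_j}\big)_{i\le d}\Big)&\text{if }\min_i u_i\in(a_j,b_j),\\[1mm] \min_i u_i&\text{otherwise.}\end{cases}\tag{1}$$
It is a copula (Mesiar and Sempi (2010)). We denote by $\mathcal K_d$ the set of ordinal sums of frailty copulas. It contains the frailty copulas themselves and the comonotonic copula, which is the empty sum. We set
$$\rho(C)=\inf_{K\in\mathcal K_d}\|C-K\|_\infty .$$
For $d=2$ we also use the defect of associativity
$$\alpha(C)=\sup_{x,y,z}\big|C(C(x,y),z)-C(x,C(y,z))\big| .$$

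### 1.2 Some problematic points

The construction of $C^{[k]}$ makes sense for an arbitrary copula, and it raises three questions.

i) *The admissibility problem.* For which copulas are all the $C^{[k]}$ copulas? We show that these are exactly the members of $\mathcal K_d$ (Theorem 3.2). The positivity of the nested functions thus forces symmetry, associativity and a frailty representation.

ii) *The finite depth problem.* What remains true if a single $C^{[k]}$ is a copula? For fixed $d$, the largest possible value of $\rho(C)$ has the exact order $1/N$, where $N=d^k$. For $d=2$ it lies between $0.12/N$ and $112/N$, whichever bracketing of $N$ arguments is used (Theorem 3.1 and Proposition 4.1).

iii) *The associativity problem.* For $d=2$, how far from associative can $C$ remain? No finite bracketing forces associativity. The largest defect has order $1/N$ for serial nesting, but is $O(N^{-3/2})$ when $C^{[k]}$ is a copula (Propositions 4.2 and 4.3).

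The closest earlier results assume that $C$ is Archimedean. In that case Kimberling (1974) answers i) for strict generators, and McNeil and Nešlehová (2009) show that validity in dimension $N$ amounts to $N$-monotonicity of the generator. Their $\ell_1$-symmetric representation, combined with the finite de Finetti theorem of Diaconis and Freedman (1987) for simplices, gives the order $1/N$ in ii). Here no generator is given, and the $N$-dimensional law need not be exchangeable.

Nestings of different copulas have also been studied. Quesada-Molina and Rodríguez-Lallena (1994) consider dimension three, and McNeil (2008) gives sufficient conditions for Archimedean components. Genest et al. (1995) prove that only the independence copula can join *all* multivariate margins. We require only that $C$ join its own nestings. Composition of copulas has recently been considered from the viewpoint of operads (Lu (2026)). The set of all copulas is not closed under substitution, as $W$ shows, and Corollary 3.1 describes the sets that are.

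Some of our tools are classical. If all serial iterates of a bivariate copula are copulas, they define a spreadable sequence, and the theorem of Ryll-Nardzewski (1957) yields associativity. That argument gives no rate. Conditioning on the remaining variables is a standard route to de Finetti's theorem (see Mai (2020)), and mixtures of multiplicative functions on semigroups underlie the approach of Ressel (1985). Our main step is to weight the error of multiplicativity by $\Delta$, which telescopes along the self-nested diagonals. One frailty can then be constructed for the whole unit interval with no loss in the rate.

### 1.3 Organization of the paper

Section 2 defines nesting schemes and associates a nearly multiplicative random transformation with a self-nested copula. Section 3 turns this transformation into a frailty and proves the main results. Section 4 contains the lower bounds and the comparison of nesting schemes.

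## 2 Properties of self-nested copulas

### 2.1 Admissibility and ordinal sums

**Definition 2.1** (Nesting schemes and admissibility). *A scheme $\tau$ is a finite rooted ordered tree whose internal nodes have $d$ children. Its leaves are numbered $1,\dots,N$ from left to right. For a single leaf, $C^\tau$ is the identity. If the root has subtrees $\tau_1,\dots,\tau_d$, then*
$$C^\tau(\mathbf u_1,\dots,\mathbf u_d)=C\big(C^{\tau_1}(\mathbf u_1),\dots,C^{\tau_d}(\mathbf u_d)\big).$$
*The copula $C$ is $\tau$-admissible if $C^\tau$ is a copula.*

The *complete* scheme of depth $k$ gives $C^{[k]}$. For $d=2$, the *serial* scheme gives $C(\cdots C(C(u_1,u_2),u_3)\cdots,u_N)$. We identify a node with the set of leaves below it. In all statements, $N\ge2$.

We first reduce the problem to copulas satisfying
$$\delta(u)<u\quad\text{for all }u\in(0,1).\tag{D}$$

**Lemma 2.1** (Reduction to ordinal summands). *Every copula is an ordinal sum of copulas satisfying (D). An ordinal sum is $\tau$-admissible if and only if all its summands are. In particular, the members of $\mathcal K_d$ are admissible for every scheme.*

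*Proof:* Let $\mathbf U\sim C$. If $\delta(b)=b$, the events $\{U_i\le b\}$ coincide almost surely, so
$$C(\mathbf u)\wedge b=C(u_1\wedge b,\dots,u_d\wedge b).\tag{2}$$
Let $(a_j,b_j)$ be the components of $\{\Delta>0\}$. The events $\{a_j<U_i\le b_j\}$ also coincide. Formula (1) then holds with $C_j$ the rescaled conditional law of $\mathbf U$ on this event, and $C_j$ satisfies (D).

Now let $C$ be any ordinal sum. By induction, (2) holds for $C^\tau$, and $C^\tau$ is a rescaled copy of $C_j^\tau$ on $[a_j,b_j]^N$. If $b=\min u_i$ lies in no interval, then $b=C^\tau(b,\dots,b)\le C^\tau(\mathbf u)\le b$. Hence $C^\tau$ is given by (1) with summands $C_j^\tau$, which proves the equivalence. Finally, $C_\phi^\tau$ is the $N$-dimensional frailty copula with generator $\phi$. □

### 2.2 Random transformations

Let $C$ be $\tau$-admissible and let $(U_1,\dots,U_N)\sim C^\tau$. Fix a node $S$ and a leaf $\ell\in S$. Put $\mathcal G=\sigma(U_i:i\notin S)$, and let
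$$T(u)=\mathbb P[U_\ell\le u\mid\mathcal G]$$
be a regular conditional distribution function. We call $T$ the *transformation attached to $S$*, and write $C^S$ for the nested function of the subtree at $S$.

**Lemma 2.2** (Conditional law below a node). *For each $\mathbf u\in[0,1]^S$, almost surely,*
$$\mathbb P[U_i\le u_i,\ i\in S\mid\mathcal G]=T\big(C^S(\mathbf u)\big).$$

*Proof:* The function $C^\tau$ depends on the arguments in $S$ only through $w=C^S(\mathbf u)$. The same value $w$ is obtained by putting $w$ at leaf $\ell$ and $1$ at the other leaves of $S$. The events $\{U_i\le u_i,\ i\in S\}$ and $\{U_\ell\le w\}$ therefore meet each event $\{U_i\le v_i,\ i\notin S\}$ with the same probability. The latter events form a $\pi$-system that generates $\mathcal G$ and contains the whole space. □

**Definition 2.2** (Nearly multiplicative transformation). *A random distribution function $T$ on $[0,1]$ is $\varepsilon$-multiplicative for $C$ if $\mathbb E\,T(u)=u$ for all $u$ and*
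$$\mathbb E\Big|T(C(\mathbf u))-\prod_{i=1}^dT(u_i)\Big|\le\varepsilon\sum_{i=1}^d\Delta(u_i),\qquad\mathbf u\in[0,1]^d.\tag{3}$$

For a nonempty set $A$ of leaves, write
$$F_A(u)=\frac1{|A|}\sum_{i\in A}1_{\{U_i\le u\}}.$$
For $A\subset S$, put $\xi_A=F_A-T$. Lemma 2.2 gives $T(u)=\mathbb E[F_A(u)\mid\mathcal G]$. Since conditional expectation is an orthogonal projection,
$$\mathbb E\,\xi_A(u)^2\le\mathbb E\big(F_A(u)-F_B(u)\big)^2\quad\text{whenever }B\cap S=\emptyset.\tag{4}$$

**Proposition 2.1** (Self-nesting implies near multiplicativity). *Let $C$ be $\tau$-admissible.*

*(a) If $d=2$ and $S$ has $s$ leaves, $2\le s<N$, then $T$ is $\varepsilon$-multiplicative with*
$$\varepsilon=\frac12\Big(\frac1{\lfloor s/2\rfloor}+\frac1{N-s}\Big).$$

*(b) If $d\ge2$, $\tau$ is complete of depth $k\ge2$, and $S$ is a child of the root, then $T$ is $\varepsilon$-multiplicative with $\varepsilon=d^4/N$.*

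*Proof:* In case (a), let $A_1$ consist of the first $\lfloor s/2\rfloor$ leaves of $S$ and $A_2$ of the others. In case (b), let $A_1,\dots,A_d$ be the children of $S$. Keeping one leaf in each $A_i$ and setting the other arguments to $1$ reduces $C^S$ to $C$. Averaging Lemma 2.2 over these choices gives
$$T(C(\mathbf u))=\mathbb E\Big[\prod_iF_{A_i}(u_i)\,\Big|\,\mathcal G\Big].$$
Expand the product to first order around $(T(u_i))_i$. The linear term has conditional mean zero. On $[0,1]^d$, the Hessian of the product has zero diagonal and its other entries lie in $[0,1]$. The left side of (3) is therefore at most
$$\sum_{i<j}\mathbb E|\xi_{A_i}(u_i)\xi_{A_j}(u_j)|\le\frac{d-1}2\sum_i\mathbb E\,\xi_{A_i}(u_i)^2.\tag{5}$$

(a) Every pair $(U_i,U_j)$ with $i<j$ has copula $C$. For disjoint $A$ and $B$, this gives
$$\mathbb E\big(F_A(u)-F_B(u)\big)^2=\big(|A|^{-1}+|B|^{-1}\big)\Delta(u).$$
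Use (4) with $B$ the complement of $S$, and then (5).

(b) Let $\bar\delta(u)\in[\delta(u),u]$ be the average of the bivariate margins of $C$ at $(u,u)$. Choose two distinct leaves uniformly below a node $A$ with $n$ leaves. Given their last common ancestor, they belong to a uniformly chosen pair of its children. Hence
$$\mathbb EF_A(u)^2=\bar\delta(u)+\frac{u-\bar\delta(u)}n .$$
Since $F_A$ is the mean of the $F_{A'}$ over the children $A'$ of $A$,
$$\sum_{A'}\mathbb E\big(F_{A'}(u)-F_A(u)\big)^2\le\frac{d(d-1)}n\Delta(u).$$
Apply this at $S$ and at the root. If $S'$ is another child of the root, we obtain
$$\mathbb E(F_{A_i}-F_S)^2\le\frac{d^2(d-1)}N\Delta,\qquad\mathbb E(F_S-F_{S'})^2\le\frac{2d(d-1)}N\Delta .$$
By (4), $\mathbb E\,\xi_{A_i}^2\le2d(d-1)(d+2)\Delta/N$. The result follows from (5) and $(d-1)^2(d+2)\le d^3$. □

## 3 From self-nested diagonals to frailties

### 3.1 Construction of the frailty

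Assume (D). Since $\delta$ is continuous and onto, there is a sequence $(x_j)_{j\in\mathbb Z}$ with
$$x_0=\tfrac12,\qquad x_{j+1}=\delta(x_j).$$
When $\delta$ is invertible, $x_j=\delta_j(1/2)$. These are the values through which the generator is reconstructed in Di Bernardino and Rullière (2013).

The sequence is nonincreasing and its limits are fixed points of $\delta$, so it goes from $1$ to $0$. Therefore
$$p_j:=\Delta(x_j)=x_j-x_{j+1}\quad\text{satisfies}\quad\sum_{j\in\mathbb Z}p_j=1.\tag{6}$$

By (3) and (6), the sequence $T(x_j)$ follows the recursion $y\mapsto y^d$ with summable errors. The next lemma, a shadowing argument of the kind used in hyperbolic dynamics, replaces it by an exact solution.

**Lemma 3.1** (Approximate orbits of the power map). *Let $(y_j)_{j\in\mathbb Z}$ be nonincreasing, with limit $1$ at $-\infty$ and $0$ at $+\infty$. There is $v\in(0,\infty)$, a Borel function of the sequence, such that*
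$$\sum_j\big|y_j-e^{-vd^j}\big|\le5\sum_j|y_{j+1}-y_j^d| .$$

*Proof:* Let $J$ satisfy $y_J\ge1/2>y_{J+1}$. Put $z_j=e^{-vd^j}$, with $v$ chosen so that $z_J=y_J\wedge2^{-1/d}$. Set
$$h_j=|y_j-z_j|,\qquad e_j=|y_{j+1}-y_j^d|,\qquad\mu(y,z)=\sum_{i=0}^{d-1}y^iz^{d-1-i},\qquad\mu_j=\mu(y_j,z_j).$$
Since $z_{j+1}=z_j^d$, we have $|h_{j+1}-\mu_jh_j|\le e_j$. By monotonicity of $\mu$,
$$\mu_{J-1}\ge\mu(\tfrac12,2^{-1/d})\ge1,\qquad\mu_j\ge\mu(\tfrac12,2^{-1/d^2})\ge\tfrac43\quad(j\le J-2),$$
$$\mu_{J+1}\le\mu(\tfrac12,\tfrac12)\le1,\qquad\mu_j\le\mu(\tfrac12,2^{-d})\le\tfrac34\quad(j\ge J+2).$$
For $d=2$ the four numerical bounds follow from $\mu(y,z)=y+z$. For $d\ge3$, use $\mu(y,z)=(z^d-y^d)/(z-y)$. The first bound then follows from $2^{-1/d}\le1-\frac1{2d}\le1-2^{-d}$, and the second from $2(2^{-1/3}-\frac18)>\frac43$. The last two follow from $\mu(\frac12,\frac12)=d\,2^{1-d}\le\frac34$.

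Next, $h_J+h_{J+1}\le e_J$. This is clear if $z_J=y_J$. Otherwise $z_{J+1}=1/2$, and $e_J=\mu_Jh_J+h_{J+1}$ with $\mu_J\ge1$.

Moving away from $J$, we have
$$h_{J-1}\le h_J+e_{J-1},\qquad h_j\le\tfrac34h_{j+1}+e_j\quad(j\le J-2),$$
$$h_{J+2}\le h_{J+1}+e_{J+1},\qquad h_{j+1}\le\tfrac34h_j+e_j\quad(j\ge J+2).$$
Summing the geometric series gives $\sum_jh_j\le5(h_J+h_{J+1})+4\sum_{j\ne J}e_j$. □

The other points of $(0,1)$ are reached by an expansion in base $d$. It resembles the classical construction of a generator from the powers of a t-norm (see Alsina et al. (2006)), but it does not use associativity.

**Lemma 3.2** (Expansion along the self-nested diagonals). *Assume (D), and let $T$ be $\varepsilon$-multiplicative. For each $u\in(0,1)$ there are deterministic integers $j_0>j_1>\cdots$ and digits $n_i\in\{1,\dots,d-1\}$, finite or infinite in number, such that*
$$\mathbb E\Big|T(u)-\prod_iT(x_{j_i})^{n_i}\Big|\le(d+1)\varepsilon .$$

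*Proof:* The nonempty intervals $I_j=(x_{j+1},x_j]$ partition $(0,1)$. Let $w\in I_j$. Denote by $c_n$ the value of $C$ when its first $n$ arguments equal $x_j$ and the others equal $1$. Since $c_1=x_j$ and $c_d=x_{j+1}$, some $n\le d-1$ satisfies $c_{n+1}<w\le c_n$. By continuity, there is $w'\in(x_j,1]$ with
$$w=C(\underbrace{x_j,\dots,x_j}_{n},w',1,\dots,1).$$

Start from $w_0=u$ and repeat this step with $w_{i+1}=w_i'$, stopping if the value $1$ is reached. Then $w_i\in I_{j_i}$, the indices $j_i$ decrease strictly, and (3) gives
$$\mathbb E\big|T(w_i)-T(x_{j_i})^{n_i}T(w_{i+1})\big|\le\varepsilon\big(n_ip_{j_i}+\Delta(w_{i+1})\big).$$
For $w\in I_j$ we have $\Delta(w)\le x_j-x_{j+2}=p_j+p_{j+1}$. By (6), the sum of all these errors is at most $((d-1)+2)\varepsilon$.

All factors lie in $[0,1]$, so the errors add under successive substitution. If the expansion is infinite, then $\mathbb E|1-T(w_i)|=1-w_i\to0$, and we pass to the limit. □

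**Proposition 3.1** (Frailty from a nearly multiplicative transformation). *If $C$ satisfies (D) and has an $\varepsilon$-multiplicative transformation, there is a frailty copula $C_\phi$ with*
$$\|C-C_\phi\|_\infty\le d(5d^2-4d+2)\,\varepsilon .$$

*Proof:* The sequence $y_j=T(x_j)$ is nonincreasing. Since $\mathbb Ey_j=x_j$, its limits are almost surely $1$ and $0$. By (3) and (6),
$$\mathbb E\sum_j|y_{j+1}-y_j^d|\le d\varepsilon .$$
Lemma 3.1 gives a random variable $V\in(0,\infty)$ with $\mathbb E\sum_j|y_j-e^{-Vd^j}|\le5d\varepsilon$.

For $u\in(0,1)$ put $\gamma(u)=\sum_in_id^{j_i}$, with the expansion of Lemma 3.2. Set $\gamma(0)=\infty$ and $\gamma(1)=0$. Comparing products factor by factor, we get, for every $u$,
$$\mathbb E\big|T(u)-e^{-V\gamma(u)}\big|\le\eta:=\big(d+1+5d(d-1)\big)\varepsilon .$$

Let $\phi(t)=\mathbb Ee^{-tV}$. Given $\mathbf u$, put $G_i=e^{-V\gamma(u_i)}$ and $u_i'=\mathbb EG_i$, so that $C_\phi(\mathbf u')=\mathbb E\prod_iG_i$. By (3), $C(\mathbf u)$ differs from $\mathbb E\prod_iT(u_i)$ by at most $d\varepsilon$. Both the product and $C_\phi$ are nondecreasing and 1-Lipschitz in each argument. Hence
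$$C(\mathbf u)-C_\phi(\mathbf u)\le d\varepsilon+\sum_i\mathbb E\big(T(u_i)-G_i\big)_++\sum_i(u_i'-u_i)_+ .$$
As $(u_i'-u_i)_+\le\mathbb E(G_i-T(u_i))_+$, the right side is at most $d\varepsilon+d\eta$. The opposite difference is bounded in the same way. □

### 3.2 Characterization of self-nested copulas

We can now prove the main results.

**Theorem 3.1** (Finite self-nesting). *Let $C$ be a $d$-dimensional copula.*

*(a) If $d=2$ and $C$ is admissible for some scheme with $N$ leaves, then $\rho(C)\le112/N$.*

*(b) If $d\ge2$ and $C^{[k]}$ is a copula, then $\rho(C)\le5d^7/N$, where $N=d^k$.*

*Under (D), the approximating copula can be taken to be a frailty copula.*

*Proof:* The distance between two ordinal sums on the same intervals is at most the supremum of the distances between their summands. By Lemma 2.1 we may thus assume (D).

(a) The bound is trivial for $N\le112$. Otherwise, descend from the root, always to a larger child, until the number $s$ of leaves is at most $2N/3$. Then $s>N/3$, so $s\ge38$, and
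$$\frac1{\lfloor s/2\rfloor}+\frac1{N-s}\le\frac{38}{37}\Big(\frac2s+\frac1{N-s}\Big)\le\frac{38}{37}\cdot\frac{15}{2N}\le\frac8N .$$
The middle inequality uses convexity in $s$. Proposition 2.1 gives $\varepsilon\le4/N$, and the constant in Proposition 3.1 equals $28$.

(b) The case $k=1$ is trivial. For $k\ge2$, use $\varepsilon=d^4/N$ and $d(5d^2-4d+2)\le5d^3$. □

**Theorem 3.2** (Unlimited self-nesting). *For a copula $C$ of dimension $d\ge2$, the following are equivalent:*

1. *$C^{[k]}$ is a copula for every $k$;*
2. *$C$ is admissible for every scheme;*
3. *$C$ is an ordinal sum of frailty copulas.*

*For $d=2$, they are also equivalent to admissibility for some sequence of schemes with $N\to\infty$. Under (D), they hold if and only if $C$ is a frailty copula.*

*Proof:* Lemma 2.1 gives $3\Rightarrow2$, and $2\Rightarrow1$ is clear. By Lemma 2.1 and Theorem 3.1, it remains to show that a uniform limit $C$ of frailty copulas $C_{\phi_n}$ is a frailty copula whenever it satisfies (D).

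Rescale the frailties $V_n$ so that $\phi_n(1)=1/2$. Along a subsequence, $V_n$ converges in law in $[0,\infty]$ to some $V$. Then $\phi_n(t)\to\phi(t)=\mathbb Ee^{-tV}$ for $t>0$, and
$$C(\phi(t_1),\dots,\phi(t_d))=\phi(t_1+\dots+t_d),\qquad t_i>0 .$$
It follows that $\phi(0+)=\mathbb P[V<\infty]\ge1/2$ and $\phi(\infty)=\mathbb P[V=0]\le1/2$ are fixed points of $\delta$. By (D) they equal $1$ and $0$. Hence $C=C_\phi$. □

**Remark 1** (Reuse of a copula in a hierarchical model). Place arbitrary bivariate copulas at the nodes of a binary tree, and suppose that the nested function is a copula. If $C$ occurs at $m$ nodes of one path from the root to a leaf, then $\rho(C)\le112/(m+1)$. To see this, keep that leaf and, at each of the $m$ nodes, one leaf of the child that is off the path. The resulting margin is a self-nesting of $C$ with $m+1$ leaves.

**Corollary 3.1** (Sets of copulas closed under nesting). *Let $\mathcal F$ be a nonempty set of copulas of dimensions at least two. Suppose that $C(C_1(\mathbf u_1),\dots,C_d(\mathbf u_d))$ belongs to $\mathcal F$ whenever $C,C_1,\dots,C_d$ do. Then all members of $\mathcal F$ are serial nestings of a single copula of $\mathcal K_2$. In particular, $\mathcal F$ has at most one member in each dimension.*

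*Proof:* By Theorem 3.2, each member is an ordinal sum of frailty copulas, hence the serial nesting of its bivariate margin. Let $C,D\in\mathcal F$ have bivariate margins $C'$ and $D'$. Consider a vector with copula $C(D^{[k]},\dots,D^{[k]})$, and let $A$ and $B$ be its first two blocks, each of size $n$. Then
$$0\le\mathbb E\big(F_A(u)-F_B(u)\big)^2=2\big(D'(u,u)-C'(u,u)\big)+O(1/n).$$
Letting $k\to\infty$, and exchanging $C$ and $D$, shows that the two diagonals agree. The displayed expectation therefore tends to zero. Since $C'(u,v)=\mathbb E[F_A(u)F_B(v)]$ and $\mathbb E[F_A(u)F_A(v)]\to D'(u,v)$, we get $C'=D'$. □

## 4 Optimality and impact of the nesting scheme

### 4.1 Optimality of the rate

Put $m=N-1$ and $a=2^{-1/m}$. We shall use
$$q:=4(2a-1)^m=\big(1-(2^{1/m}-1)^2\big)^m\le e^{-0.48/m}\le1-\frac{0.48}N.\tag{7}$$
The inequalities follow from $2^{1/m}-1\ge(\ln2)/m$, $(\ln2)^2>0.48$ and $e^{-y}\le1/(1+y)$.

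**Proposition 4.1** (Lower bound for every scheme). *For every $d$ and every scheme $\tau$ with $N$ leaves, some $\tau$-admissible copula satisfies $\rho(C)\ge0.12/N$.*

*Proof:* Take the Clayton copula $C(\mathbf u)=(\sum_iu_i^{1/m}-d+1)_+^m$. Then $C^\tau$ is the $N$-dimensional Archimedean function with generator $(1-t)_+^{N-1}$. This generator is $N$-monotone, so $C^\tau$ is a copula (McNeil and Nešlehová (2009), Theorem 2.2). Moreover, $C(\frac12,\frac12,1,\dots,1)=q/4$.

Every $K\in\mathcal K_d$ satisfies $K(u,u,1,\dots,1)\ge u^2$. For a frailty copula this is Jensen's inequality $\phi(2t)\ge\phi(t)^2$. It passes to ordinal sums because $a_j+(u-a_j)^2/(1-a_j)\ge u^2$. Thus $\rho(C)\ge(1-q)/4$, and (7) applies. □

### 4.2 Associativity under serial and complete schemes

From now on $d=2$. The members of $\mathcal K_2$ are associative, so the Lipschitz property gives $\alpha(C)\le4\rho(C)$. Admissibility for any scheme with $N$ leaves therefore implies $\alpha(C)\le448/N$. The example of Proposition 4.1 is associative and says nothing about the sharpness of this bound.

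**Proposition 4.2** (Serial scheme). *For every $N\ge2$, some copula admissible for the serial scheme with $N$ leaves has $\alpha(C)\ge0.06/N$. Its distance to every symmetric copula, and hence to every Archimedean copula, is at least $0.03/N$.*

*Proof:* Keep $m$ and $a$ as above, and define
$$x\odot w=\begin{cases}xw,&w\ge a,\\(ax+w-a)_+,&w\le a,\end{cases}\qquad C(u,v)=\big(u^{1/m}\odot v^{1/m}\big)^m .$$
This function is continuous and satisfies the boundary conditions of a copula. Let $P_1=w_1$ and $P_n=P_{n-1}\odot w_n$. We claim that $(P_n-c)_+^r$ is $n$-increasing for all $c\ge0$ and all integers $r\ge n-1$, with the convention $x_+^0=1_{\{x>0\}}$.

The claim is clear for $n=1$. For $r\ge1$, the function $w\mapsto(x\odot w-c)_+^r$ is absolutely continuous and vanishes at $0$. Almost everywhere, its derivative is
$$\begin{cases}ra^{r-1}(x-c')_+^{r-1},\quad c'=(c+a-w)/a,&\text{if }w<a,\\[1mm] rw^{r-1}\big[(x-c')_+^r+c'(x-c')_+^{r-1}\big],\quad c'=c/w,&\text{if }w>a.\end{cases}$$
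In both cases $c'\ge0$. With $x=P_{n-1}$, this derivative is $(n-1)$-increasing by induction, and integration in $w$ proves the claim.

Taking $c=0$ and $r=m$ shows that $C$ and its serial nesting are copulas. Finally,
$$C(\tfrac12,\tfrac12)=\tfrac14,\qquad C(\tfrac14,\tfrac12)=\tfrac18,\qquad C(\tfrac12,\tfrac14)=\tfrac q8 .$$
Both conclusions follow from (7). □

The complete scheme forces associativity at a strictly faster rate.

**Proposition 4.3** (Complete scheme). *There are absolute constants $c_1,c_2>0$ such that, for $N=2^k$,*
$$c_1N^{-2}\le\sup\{\alpha(C):C^{[k]}\text{ is a copula}\}\le c_2N^{-3/2}.$$
*The lower bound holds for every binary scheme with $N$ leaves.*

*Proof of the upper bound:* We may assume $k\ge4$. All implied constants below are absolute.

*Step 1: moments of four leaves.* Let $S$ be the first child of the root, with transformation $T$ and conditioning field $\mathcal G$. Fix $u$ and put $Y_i=1_{\{U_i\le u\}}-T(u)$ for $i\in S$.

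The *shape* of a set $B$ of leaves is the scheme $\sigma$ left after deleting the other leaves and suppressing nodes with one child. For $B\subset S$, Lemma 2.2 gives
$$\mathbb P[U_i\le u,\ i\in B\mid\mathcal G]=T\big(C^\sigma(u,\dots,u)\big).$$
When $|B|\le4$, Proposition 2.1(a) shows that this differs from $T(u)^{|B|}$ by $O(1/N)$ in $L^1$.

It follows that $\mathbb E[Y_{i_1}Y_{i_2}Y_{i_3}Y_{i_4}]$ depends only on the shape of $\{i_1,\dots,i_4\}$ and on the position of each index in that shape. Up to $O(1/N)$, it equals its value for conditionally independent indicators. If at least three indices are distinct, one of them occurs only once, and the expectation is $O(1/N)$. In all cases its modulus is at most $1$.

*Step 2: a fourth moment bound.* Let $\nu_\sigma(n)$ count the sets of shape $\sigma$ in a complete tree with $n$ leaves. For a single leaf, $\nu_\sigma(n)=n$. If $\sigma$ has subtrees $\sigma'$ and $\sigma''$, then
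$$\nu_\sigma(1)=0,\qquad\nu_\sigma(2n)=2\nu_\sigma(n)+\nu_{\sigma'}(n)\nu_{\sigma''}(n).$$
When the last product equals $\sum_{i\ge2}g_in^i$, the solution is $\sum_ig_i(n^i-n)/(2^i-2)$. By induction, $\nu_\sigma$ is a polynomial without constant term, of degree at most the number of leaves of $\sigma$.

For a node $A\subset S$ with $n$ leaves, we deduce
$$M(n):=\mathbb E\big(F_A(u)-T(u)\big)^4=\beta_0+\frac{\beta_1}n+\frac{\beta_2}{n^2}+\frac{\beta_3}{n^3},$$
with bounded coefficients that do not depend on $A$. Only shapes with at least three leaves contribute to $\beta_1$, so $\beta_1=O(1/N)$ by Step 1.

Let $A'$ and $A''$ be the children of $A$. The inequality $\frac{x^4+y^4}2\ge(\frac{x+y}2)^4+(\frac{x-y}2)^4$ gives, for $n\ge N/8$,
$$\mathbb E\Big(\frac{F_{A'}(u)-F_{A''}(u)}2\Big)^4\le M(n/2)-M(n)=O(N^{-2}).\tag{8}$$

*Step 3: cancellation up to second order.* Let $Q$ and $Q'$ be the children of $S$, and let $A_1,\dots,A_4$ be the grandchildren of $Q$, in order. Let $\widetilde T$ and $\widetilde{\mathcal G}$ be attached to $Q$, and put $\zeta_i=F_{A_i}-\widetilde T$.

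Applying (8) at the parent of $A_i$, at $Q$ and at $S$ gives $\|F_{A_i}(u)-F_{Q'}(u)\|_4=O(N^{-1/2})$. Since $F_{Q'}$ is $\widetilde{\mathcal G}$-measurable, $\zeta_i(u)$ is this difference minus its conditional mean. So $\|\zeta_i(u)\|_4=O(N^{-1/2})$, uniformly in $u$. Now
$$C(C(x,y),z)=\mathbb E\big[F_{A_1}(x)F_{A_2}(y)F_{A_3}(z)\big],$$
$$C(x,C(y,z))=\mathbb E\big[F_{A_1}(x)F_{A_3}(y)F_{A_4}(z)\big].$$
Substitute $F_{A_i}=\widetilde T+\zeta_i$. By Lemma 2.2, for all $i<j$,
$$\mathbb E[\zeta_i(u)\mid\widetilde{\mathcal G}]=0,\qquad\mathbb E[\zeta_i(u)\zeta_j(v)\mid\widetilde{\mathcal G}]=\widetilde T(C(u,v))-\widetilde T(u)\widetilde T(v).$$
The terms of degree at most two in the $\zeta_i$ therefore have the same expectation in both expansions. The two cubic terms are $O(N^{-3/2})$ by Hölder's inequality. □

*Proof of the lower bound:* Fix a binary scheme $\tau$. Let $h(t)=1-e^{-t}$ and $\lambda=28N$. For a small absolute constant $\theta\in(0,1]$, define
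$$s\oplus t=s+t+\theta h(s)^2h(t),\qquad C(e^{-\lambda s},e^{-\lambda t})=e^{-\lambda(s\oplus t)} .$$
Extended by zero on the axes, $C$ is continuous and satisfies the boundary conditions. Let $H_A$ be the nested $\oplus$-sum at a node $A$, and $H$ the one at the root. These functions are entire. Admissibility will follow from $(-1)^N\partial_1\cdots\partial_Ne^{-\lambda H}>0$ on $[0,\infty)^N$.

*Step 1: derivatives of $H$.* We show by induction on the node that
$$|\partial_iH_A(\mathbf t+\mathbf z)|\le2\quad\text{for }\mathbf t\in[0,\infty)^N,\ \mathbf z\in\mathbb C^N,\ \|\mathbf z\|_1\le1 .$$
For a proper descendant $B$ of $A$, the induction hypothesis gives $|H_B(\mathbf t+\mathbf z)-H_B(\mathbf t)|\le2\|\mathbf z_B\|_1$.

Let $\{i\}=A_0\subset A_1\subset\dots\subset A$ be the path from $i$ to $A$. Put $B_j=A_{j+1}\setminus A_j$, $s_j=H_{A_j}(\mathbf t)$ and $r_j=H_{B_j}(\mathbf t)$. Each factor in the chain rule is $1+2\theta e^{-s}h(s)h(r)$ or $1+\theta e^{-s}h(r)^2$, evaluated at the perturbed values of $s_j$ and $r_j$. For an absolute constant $\kappa$, its modulus is at most
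$$1+\kappa\theta\big(e^{-s_j}h(r_j)+\|\mathbf z_{B_j}\|_1\big).$$
Since $s_{j+1}\ge s_j+r_j$, we have $e^{-s_j}h(r_j)\le e^{-s_j}-e^{-s_{j+1}}$. The sets $B_j$ are disjoint. The product is therefore at most $e^{2\kappa\theta}$, which is at most $2$ for small $\theta$.

On $[0,\infty)^N$, the same factors show that $\partial_iH\ge1$. Write $\partial_B=\prod_{\ell\in B}\partial_\ell$. Cauchy's inequality on a polydisc of radius $1/j$ gives $|\partial_B\partial_iH|\le2j^j$ when $|B|=j\ge1$.

*Step 2: positivity.* For a set $E$ of leaves, let $Z_E=(-\lambda)^{-|E|}e^{\lambda H}\partial_Ee^{-\lambda H}$. Then $Z_\emptyset=1$, and for $i\notin E$ Leibniz's rule gives
$$Z_{E\cup\{i\}}=\sum_{B\subset E}(-\lambda)^{-|B|}(\partial_B\partial_iH)\,Z_{E\setminus B}.$$
We prove $Z_{E\cup\{i\}}\ge Z_E/2>0$ by the ratio induction used for the Lovász local lemma (see Scott and Sokal (2005)). The induction hypothesis gives $0<Z_{E\setminus B}\le2^{|B|}Z_E$, so
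$$\frac{Z_{E\cup\{i\}}}{Z_E}\ge1-2\sum_{j\ge1}\binom Nj\Big(\frac{2j}\lambda\Big)^j\ge1-2\sum_{j\ge1}\Big(\frac{2eN}\lambda\Big)^j\ge\frac12 .$$
Thus $C^\tau$ is a copula, and so is its margin $C$.

*Step 3: the defect.* Let $t=1/\lambda$ and $w=t\oplus t\in[2t,3t]$. Then
$$w\oplus t-t\oplus w=\theta h(w)h(t)\big(h(w)-h(t)\big)\ge\theta e^{-t}h(t)^3,$$
and both terms on the left are at most $5t$. Evaluating the defect at $x=y=z=e^{-1}$ gives
$$\alpha(C)\ge e^{-5}\lambda\,\theta e^{-t}h(t)^3\ge c_1N^{-2}.\qquad\square$$

## Conclusions

The functions behind the self-nested diagonals are copulas at every depth exactly when the initial copula is an ordinal sum of frailty copulas. At depth $k$, and for fixed $d$, the largest distance to this class has the exact order $d^{-k}$. In dimension two, the order $1/N$ holds for every bracketing.

Some points remain open. The constants are not optimized, in particular their dependence on $d$. For $d\ge3$, our upper bound covers only complete schemes. Some restriction is necessary there, since $u_1D(u_2,u_3)$ can be nested indefinitely through its first argument for any bivariate copula $D$. Finally, we have not determined the exact exponent of the associativity defect for the complete binary scheme. Proposition 4.3 only places it between $3/2$ and $2$.
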